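# An Optimal and Universal Rate for the LASSO Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the LASSO in the linear model $y=X\beta+w$, with $n$ observations and a proportional number of unknowns. [Rush, 2020] bounds the probability that a pseudo-Lipschitz loss of the estimator strays from its state evolution prediction. That bound requires a Gaussian design, and it carries an offset and constants that depend on a number of message passing iterations. We prove that a deviation of size $\epsilon\in(0,1)$ has probability at most $Ke^{-\kappa n\epsilon^2}$, with no offset and no logarithmic factor. This holds for every design with independent, standardized, sub-Gaussian entries, including random signs. Both the exponent and the resulting accuracy $n^{-1/2}$ have the optimal order.

## 1 INTRODUCTION

Suppose a signal $\beta\in\mathbb R^p$ is observed through
$$y=X\beta+w,\tag{1}$$
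with an $n\times p$ design $X$ and noise $w\in\mathbb R^n$, and put $\delta=n/p$. For $\lambda>0$, the LASSO [Tibshirani, 1996] returns
$$\widehat\beta\in\arg\min_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1.\tag{2}$$
For Gaussian $X$, [Bayati and Montanari, 2012] used approximate message passing (AMP) to show that the loss $p^{-1}\sum_j\phi(\widehat\beta_j,\beta_j)$ converges to a value given by state evolution. We ask how fast this happens, and for which designs.

[Rush, 2020, Thm. 2] bounds by $KK_te^{-\kappa\kappa_tn\epsilon^2}$ the probability of a deviation larger than $\epsilon$ plus an offset. Here $t=O(\log n/\log\log n)$ counts AMP iterations, the offset is exponentially small in $t$, and $K_t$ and $1/\kappa_t$ grow like powers of $t!$. For Gaussian designs, Gordon's inequality gives accuracy $n^{-1/4}$ up to logarithms [Miolane and Montanari, 2021, Celentano et al., 2023]. [Li and Wei, 2024] reach $n^{-1/3}\log n$ for the risk of an AMP iteration that targets the optimally tuned LASSO.

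For non-Gaussian entries, universality of the limit goes back to [Montanari and Nguyen, 2017, Panahi and Hassibi, 2017]. [Han and Shen, 2023] give finite sample versions, with slower rates and polynomial failure probabilities. Recently, [Louart, 2026] proved root-$n$ variance bounds for linear functionals of smooth, strongly convex estimators under a Poincaré inequality. Those hypotheses exclude both the LASSO and discrete designs.

We prove the bound $Ke^{-\kappa n\epsilon^2}$ for all designs with independent sub-Gaussian entries. There are two obstacles. First, a non-convex Lipschitz function of discrete variables need not concentrate. Second, the kinks of the penalty obstruct the expansions that identify the mean.

One device addresses both. Changing an entry of $X$ has exactly the same effect on the solution as shifting two of the optimality equations. We add small Laplace noise to those equations, which turns the shift into a change of measure with a controlled density. Finite differences in the entries of $X$ can then be summed like partial derivatives.

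Several other ingredients are borrowed. That smoothing restores functional inequalities appears in [Zimmermann, 2013]. Local strong convexity of the LASSO cost is used as in [Bayati and Montanari, 2012, Miolane and Montanari, 2021]. The mean is computed by the leave-one-out method [El Karoui, 2018], with a count of active set changes (compare [Auddy et al., 2024]) and fluctuation averaging [Erdős et al., 2013].

**Notation.** The Euclidean and operator norms are $\|\cdot\|$, and $x_j$ is column $j$ of $X$. Index sets as subscripts select coordinates or columns. A function is pseudo-Lipschitz if $|\psi(v)-\psi(v')|$ is at most a constant times $(1+\|v\|+\|v'\|)\|v-v'\|$. Positive constants $C,c,K,\kappa$ depend only on that constant, on $M$ below, and on upper and lower bounds for $\delta,\lambda,\sigma,\tau_*,\theta_*$. In proofs, $n$ exceeds a large constant.

**Outline.** Section 2 describes the prediction. Section 3 states the main result and derives it from a fluctuation bound and a bound on the mean. Section 4 proves these two bounds, and Section 5 concludes.

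## 2 STATE EVOLUTION FOR LASSO

We take $X,\beta,w$ independent and assume the following.

**(A1) Design.** The variables $\xi_{ij}=\sqrt nX_{ij}$ are independent, with mean $0$, variance $1$ and $\mathbb Ee^{\xi_{ij}^2/M}\le2$. Their laws may differ.

**(A2) Signal.** The $\beta_j$ are i.i.d. copies of a variable $B$ with $\mathbb EB^2>0$ and $\mathbb Ee^{B^2/M}\le2$.

**(A3) Noise.** The $w_i$ are i.i.d., with mean $0$, variance $\sigma^2>0$ and $\mathbb Ee^{w_i^2/M}\le2$.

Let $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$, and let $Z$ be an independent standard normal. By [Bayati and Montanari, 2012], the system
$$\tau^2=\sigma^2+\tfrac1\delta\mathbb E[\eta(B+\tau Z;\theta)-B]^2,\qquad \lambda=\theta\big(1-\tfrac1\delta P(|B+\tau Z|>\theta)\big)\tag{3}$$
has a unique positive solution $(\tau_*,\theta_*)$. This is the calibrated fixed point used in [Rush, 2020].

We work in the variables $\gamma=\lambda/\theta$ and $\rho=\gamma\tau$. Define
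$$\mathsf h=\eta(B+\rho Z/\gamma;\lambda/\gamma)-B,\qquad \mathsf s=\rho Z-\gamma\mathsf h,\qquad \pi=P(B+\mathsf h\ne0).\tag{4}$$
Then $\mathsf s\in\lambda\partial|B+\mathsf h|$, and (3) says that $(\gamma_*,\rho_*)$ solves
$$\gamma=1-\pi/\delta,\qquad \rho^2=\gamma^2(\sigma^2+\mathbb E\mathsf h^2/\delta).\tag{5}$$
Note that $\mathsf h$ is the point of $[(\rho Z-\lambda)/\gamma,(\rho Z+\lambda)/\gamma]$ nearest to $-B$. Hence, given $B$, both $\pi$ and the mean of a pseudo-Lipschitz function of $(\mathsf h,\mathsf s,B)$ are $C(1+|B|)$-Lipschitz in $(\gamma,\rho)\in[c,C]^2$.

**Lemma 1.** *Let $B$ have any law. If $(\gamma,\rho)$ and $(\gamma',\rho')$ lie in $[c,C]^2$ and satisfy (5) up to errors $\varepsilon\le1$, then $|\gamma-\gamma'|+|\rho-\rho'|\le C\varepsilon$.*

*Proof.* Use the same $(B,Z)$ for both pairs, and let $\Delta$ denote differences. Put $\tau=\rho/\gamma$, $k=(\mathbb E\mathsf h^2/\delta)^{1/2}$ and $\tilde\tau=(\sigma^2+k^2)^{1/2}=\tau+O(\varepsilon)$. Gaussian integration by parts gives $\mathbb E[\mathsf hZ]/\delta=\tau\pi/\delta=\tau-\rho+O(\varepsilon)$. By monotonicity of the subdifferential and Cauchy–Schwarz,
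$$0\le\mathbb E[\Delta\mathsf h\,\Delta\mathsf s]/\delta\le\Delta\rho\,(\Delta\tau-\Delta\rho+O(\varepsilon))-\Delta k\,\Delta(\gamma k).$$
Direct expansion shows that
$$\Delta k\,\Delta(\gamma k)=\Delta\tilde\tau\,\Delta(\gamma\tilde\tau)+\frac{(\gamma+\gamma')\sigma^2(\Delta k)^2}{\tilde\tau\tilde\tau'+\sigma^2+kk'}.$$
Since $|\Delta k|\ge|\Delta\tilde\tau|$, the number $d=|\Delta\tau|+|\Delta\rho|$ satisfies $d^2\le C\varepsilon(d+\varepsilon)$. Thus $d\le C\varepsilon$. □

## 3 MAIN RESULT

**Theorem 1.** *Assume (A1)–(A3), and let $\phi:\mathbb R^2\to\mathbb R$ be pseudo-Lipschitz. For all $n$, all $\epsilon\in(0,1)$ and any choice of minimizer in (2),*
$$P\Big(\Big|\frac1p\sum_{j=1}^p\phi(\widehat\beta_j,\beta_j)-\mathbb E\,\phi\big(\eta(B+\tau_*Z;\theta_*),B\big)\Big|\ge\epsilon\Big)\le Ke^{-\kappa n\epsilon^2}.$$

**Remark 1.** For $\phi(a,b)=(a-b)^2$, the theorem places $\|\widehat\beta-\beta\|^2/p$ within $O_P(n^{-1/2})$ of $\delta(\tau_*^2-\sigma^2)$. The proof also covers the debiased estimator $\widehat\beta+X^\top(y-X\widehat\beta)/\gamma_*$, with $B+\tau_*Z$ in place of its soft threshold.

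**Remark 2.** The order of the exponent cannot be improved over this class of losses. For $\phi(a,b)=b$ the loss is a sample mean. When $B$ is not constant, the central limit theorem and Cramér's deviation theorems give matching lower bounds.

The proof conditions on the signal and the noise, after removing their few large entries. For $T\subset[N]$ put $\ell(T)=|T|\log(eN/|T|)$, with $\ell(\emptyset)=0$. Call $v\in\mathbb R^N$ *$t$-regular* if $\|v_T\|^2\le C(\ell(T)+t)$ for all $T$, and *regular* if this holds with $t=0$.

**Lemma 2.** *(a) Suppose that for each $T$ and $t\ge0$, the bound $\|v_T\|^2\le C(\ell(T)+t)$ fails on a part of an event $\mathcal E$ of probability at most $e^{-t}$. Then $t$-regularity fails on a part of $\mathcal E$ of probability at most $e^{-t}$. This applies in particular to vectors with independent sub-Gaussian entries.*

*(b) A $t$-regular vector has an exceptional set $T$, with $\ell(T)\le t$, such that $\sum_{k\notin T}e^{cv_k^2}\le4N$ and setting $v_T=0$ gives a regular vector.*

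*Proof.* For (a), use the hypothesis at $t+2\ell(T)$ and sum over $T$. For (b), order the entries by decreasing magnitude. Let $k$ be the last index with $v_k^2>2C\log(eN/k)$, or $0$ if there is none, and take $T=[k]$. Then $2C\ell(T)\le\|v_T\|^2\le C(\ell(T)+t)$. The other entries satisfy $v_l^2\le2C\log(eN/l)$, which gives the remaining claims. □

Now fix regular $\beta,w$ with $\sigma_w^2:=\|w\|^2/n\ge\sigma^2/2$, and consider
$$\min_h\ \tfrac12\|w-Xh\|^2+\lambda\|\beta+h\|_1+\tfrac\mu2\|h\|^2.\tag{6}$$
A vector $u\in\mathbb R^p$ encodes an error $h=\eta(u;\lambda)-\beta$, a subgradient $s=u-\eta(u;\lambda)$ and an *active set* $\{j:|u_j|>\lambda\}$. The optimality condition for (6) is $\Phi(u)=0$, where
$$\Phi(u)=s+\mu h-X^\top(w-Xh).$$
From now on $u,h,s$ denote the solution and $r=w-Xh$ its residual. In the next two theorems, $\mu$ is either $n^{-1/2}$ or a sufficiently small positive constant, on which $C$ and $c$ may then depend.

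**Theorem 2.** *With probability $1-Ce^{-cn}$, every $u'$ with $\|\Phi(u')\|\le c\sqrt n$ satisfies $\|u'-u\|\le C\|\Phi(u')\|$. Moreover, for every $1$-Lipschitz $F:\mathbb R^{p+n}\to\mathbb R$ and $1\le q\le cn$,*
$$P\big(|F(u,r)-\mathbb EF(u,r)|\ge C\sqrt q\big)\le Ce^{-cq}.$$

**Theorem 3.** *In (4), give $B$ the empirical law of $\beta$ and take $\rho=\mathbb E\|r\|/\sqrt n$. There is $\zeta\in[0,1]$, with $\gamma=\zeta+\mu\ge c$, such that for every pseudo-Lipschitz $\psi$,*
$$\mathbb E\,\frac1p\sum_j\psi(h_j,s_j,\beta_j)=\mathbb E\psi(\mathsf h,\mathsf s,B)+O(n^{-1/2}).\tag{7}$$
*Furthermore,*
$$\zeta\Big(1+\frac{\pi}{\delta\gamma}\Big)=1+O(n^{-1/2}),\qquad \rho^2=\zeta^2\Big(\sigma_w^2+\frac{\mathbb E\mathsf h^2}\delta\Big)+O(n^{-1/2}).\tag{8}$$

*Proof of Theorem 1.* We treat any pseudo-Lipschitz $\psi(h,s,\beta)$; the theorem is the case $\psi=\phi(\beta+h,\beta)$. After adjusting constants, it suffices to bound the deviation by $C\epsilon$, with probability $1-Ce^{-cq}$, when $q=n\epsilon^2\in[1,cn]$.

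With that probability, $\beta$ and $w$ are $q$-regular and $\|w\|^2/n$ is within $\epsilon$ of $\sigma^2$. By Bernstein's inequality, we may also assume that replacing the law of $B$ by the empirical law of $\beta$ changes $\pi$, $\mathbb E\mathsf h^2$ and $\mathbb E\psi$ at $(\gamma_*,\rho_*)$ by at most $\epsilon$. Lemma 2 gives regular $\tilde\beta,\tilde w$ within distance $C\sqrt q$ of $\beta,w$. Passing to them changes these four quantities by $O(\epsilon)$.

Condition on $\beta,w$, and consider (6) with data $\tilde\beta,\tilde w$ and $\mu=n^{-1/2}$. For the empirical law of $\tilde\beta$, both $(\gamma_*,\rho_*)$ and the pair in Theorem 3 solve (5) up to $O(\epsilon)$. Both lie in $[c,C]^2$, by Lemma 3(b) below. By Lemma 1 and (7), the expected loss in (6) is within $C\epsilon$ of the prediction.

The loss is a $C/\sqrt n$-Lipschitz function of $u$ on a ball of radius $C\sqrt n$. By Lemma 3(b), this ball contains $u$ with probability $1-Ce^{-cn}$. Composing with the projection onto the ball changes the mean by an exponentially small amount, because $\mu\|h\|^2\le Cn$ always. Theorem 2 therefore bounds the fluctuation by $C\epsilon$.

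Finally, let $\widehat u=\widehat\beta+X^\top(y-X\widehat\beta)$ for any minimizer of (2). Then
$$\Phi(\widehat u)=X^\top(w-\tilde w)+X^\top X(\beta-\tilde\beta)+\mu(\widehat\beta-\tilde\beta).$$
By Lemma 3 this has norm at most $C\sqrt q$. Hence $\|\widehat u-u\|\le C\sqrt q$, and the two losses differ by at most $C\epsilon$. □

## 4 OPTIMIZATION LEMMAS AND REMAINING PROOFS

We prove Theorems 2 and 3 under a curvature condition that is automatic for constant $\mu$. Section 4.4 then uses that case to verify the condition for $\mu=n^{-1/2}$.

### 4.1 Stability of the Minimizer

**Lemma 3.** *Suppose $\|\beta\|\le C\sqrt n$ and $c\sqrt n\le\|w\|\le C\sqrt n$. The following hold with probability $1-Ce^{-cn}$, with constants independent of $\mu$.*

*(a) $\|X\|\le C$, and $\|v\|\le C\|Xv\|+C\|v\|_1/\sqrt n$ for all $v$.*

*(b) For $0\le\mu\le c$, solutions of (6) satisfy $\|h\|\le C\sqrt n$ and $c\sqrt n\le\|r\|\le C\sqrt n$. The subgradients at $\mu$ and at $\mu'\in[0,\mu]$ differ by at most $C\sqrt{\mu n}$.*

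*(c) For fixed $\nu>0$ and large $n$, $\|Xv\|\ge c_\nu\|v\|$ whenever $v$ has at most $(1-\nu)n$ nonzero entries.*

*Proof.* (a) The norm bound and restricted isometry of order $cn$ are standard [Vershynin, 2018, Thms. 4.4.5 and 10.5.11]. Split $v$ into blocks of $cn$ entries in decreasing order of magnitude. The blocks after the first have norms summing to at most $C\|v\|_1/\sqrt n$, which gives the inequality.

(b) Comparison with $h=0$ gives, deterministically,
$$\|r\|^2+\mu\|h\|^2+\|\beta+h\|_1\le Cn.$$
So (a) bounds $\|h\|$. With $S$ the active set,
$$w^\top r=\|w\|^2+w^\top X\beta-(X^\top w)_S^\top(\beta+h)_S.$$
By a sub-Gaussian tail bound and Lemma 2(a), the last two terms are each at most $\|w\|^2/4$ in magnitude whenever $|S|\le c'n$, for a small $c'$. In that case $\|r\|\ge\|w\|/2$. Otherwise use $\lambda^2|S|\le\|s\|^2\le C\|r\|^2+C\mu^2n$. For the last claim, $(s-s')^\top(h-h')\ge0$ gives $\|r-r'\|^2\le-(\mu h-\mu'h')^\top(h-h')\le C\mu n$.

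(c) We use the small-ball argument of [Rudelson and Vershynin, 2009]. By (a), only unit vectors with $\|v\|_1\ge c\sqrt n$ need attention. Such a vector has $cn$ entries with magnitude between $c/\sqrt n$ and $C/\sqrt n$. The Berry–Esseen theorem, applied to those entries, gives $P(\sqrt n|(Xv)_i|\le t)\le Ct$ for $t\ge n^{-1/2}$. Thus
$$P(\|Xv\|\le t)\le e^n\prod_i\mathbb Ee^{-n(Xv)_i^2/t^2}\le(Ct)^n.$$
The sparse vectors in question have a $t$-net of size $2^p(3/t)^{(1-\nu)n}$. A union bound with a small constant $t$ finishes the proof. □

Let $H=X^\top X+\mu I$.

**Condition (S).** *For each value of $M$ in (A1) there is a constant $L$ for which the following holds with probability $1-Le^{-n/L}$. Whenever $\|\Phi(u')\|,\|\Phi(u'')\|\le\sqrt n/L$, the union $U$ of the two active sets satisfies*
$$H_{UU}\succeq I/L,\qquad \mu+(1-|U|/n)_+\ge1/L.$$

Assume (S) until Section 4.4, and let constants depend on $L$. Let $\mathcal E$ be the intersection of its event with those of Lemma 3(a,b). We have
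$$\Phi(u')-\Phi(u'')=s'-s''+H(h'-h''),\qquad (s'-s'')^\top(h'-h'')\ge0.$$
Taking the inner product with $h'-h''$ shows that, on $\mathcal E$ and for $u',u''$ as in (S),
$$\|u'-u''\|\le C\|\Phi(u')-\Phi(u'')\|.\tag{9}$$
This is the first claim of Theorem 2.

Even off $\mathcal E$, $\Phi$ is a piecewise affine bijection with $C\sqrt n(1+\|X\|^2)$-Lipschitz inverse, since $\mu\ge n^{-1/2}$. So all solutions below have moments bounded by powers of $n$. Call an event *negligible* if its probability is $O(n^{-D})$ for every $D$. Such events may be ignored in the expectations that follow.

**Lemma 4.** *The vectors $h$ and $r$ are $t$-regular with probability at least $1-2e^{-t}-Ce^{-cn}$.*

*Proof.* For $T\subset[p]$, let $h^{(T)}$ solve (6) under the constraint $h_T=0$, with residual $r^{(T)}$. Complete it with any subgradient on $T$. The resulting value of $\Phi$ is supported on $T$, and on $\mathcal E$,
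$$\|h-h^{(T)}\|\le C\big(\sqrt{|T|}+\|X_T^\top r^{(T)}\|\big).\tag{10}$$
This follows from (9) if the bracket is below $c\sqrt n$. Otherwise it follows from $\|h\|,\|h^{(T)}\|\le C\sqrt n$. The vector $r^{(T)}$ is independent of $X_T$ and has norm at most $C\sqrt n$. So Lemma 2(a) applies to $h$.

For $T\subset[n]$, let $h^{[T]}$ solve (6) with the rows in $T$ deleted. Comparing the two costs at the two minimizers gives $\|r_T\|\le\|(w-Xh^{[T]})_T\|$. By Lemma 3(a) for the remaining rows and a union bound, with probability $1-Ce^{-cn}$ we have $\|h^{[T]}\|\le C\sqrt n$ for all $|T|\le c'n$. Since $h^{[T]}$ is independent of the deleted rows and $w$ is regular, the hypothesis of Lemma 2(a) holds for these $T$. For larger $T$ use $\|r\|^2\le Cn$. □

### 4.2 Proof of Theorem 2

It suffices to find, for each $q$, an interval of length $C\sqrt q$ containing $F(u,r)$ with probability $1-Ce^{-cq}$. For large $q$ this interval contains the median. Integrating the tails then puts the mean within $C$ of the median. Put $\epsilon=\sqrt{q/n}$ and assume $F(0)=0$.

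**Step 1: Truncation.** Truncate each $\xi_{ij}$ at a large multiple of $\sqrt{\log(1/\epsilon)}$, then center and standardize it. The new design $\tilde X$ satisfies (A1) with a larger $M$. The matrix $W=\sqrt n(X-\tilde X)$ has independent centered entries with $\mathbb E[W_{ij}^2e^{cW_{ij}^2}]\le\epsilon^{20}$. We claim that $\|W\|\le C\sqrt q$ with probability $1-Ce^{-q}$.

If $\epsilon\le n^{-1/10}$, this follows from $\mathbb E\exp(c\sum W_{ij}^2)\le C$. Otherwise split each unit vector into a flat part, with entries at most $n^{-1/3}$ in magnitude, and an $n^{2/3}$-sparse part.

- For flat $v,v'$, the numbers $\sqrt n|v_iv_j'|/\epsilon$ are at most $1$, so $\mathbb E\exp(\sqrt n\,v^\top Wv'/\epsilon)\le e^{Cn}$. This allows a union bound over $\frac14$-nets of both spheres.
- For a sparse unit $v$, the entries of $W^\top v$ are independent and sub-Gaussian, with variance at most $\epsilon^{20}$. Cauchy–Schwarz gives $\mathbb Ee^{c\|W^\top v\|^2}\le e^{Cn\epsilon^{10}}$. This allows a union bound over a net of size $\exp(Cn^{2/3}\log n)\le e^q$. The same holds for $Wv'$.

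The claim follows. By (9) for $\tilde X$, replacing $X$ by $\tilde X$ moves $(u,r)$ by at most $C\sqrt q$. We may therefore assume $|\xi_{ij}|\le A:=C\sqrt{\log(1/\epsilon)}$.

**Step 2: Smoothing.** Let $\Lambda=\Lambda_0\sqrt q$, with $\Lambda_0$ a large constant. Let $z=(a,b)\in\mathbb R^n\times\mathbb R^p$ have independent coordinates with density proportional to $e^{-\sqrt n|x|/\Lambda}$. Perturb the optimality equations to
$$r=w+a-Xh,\qquad s+\mu h=X^\top r+b.\tag{11}$$
Equivalently, $\Phi(u)=X^\top a+b$. Let $\bar F(X)$ be the average over $z$ of $F$ at the solution of (11). The event $\|z\|>C_1\Lambda$ is negligible for some $C_1\ge1$. So (9) gives $|\bar F(X)-F(u,r)|\le C\Lambda$ on $\mathcal E$.

Let $X^{ij}$ be $X$ with $\xi_{ij}$ replaced by an independent copy $\xi'_{ij}$. With $\mathbb E'$ averaging over the copies, put
$$V=\sum_{i,j}\mathbb E'\big(\bar F(X)-\bar F(X^{ij})\big)^2.$$
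We always have $V\le n^D$ for a fixed $D$. Let $\bar q=q+(D+2)\log n$. Let $\mathcal G$ be the part of $\mathcal E$ on which the unperturbed $h,r$ and all rows and columns of $(\xi_{ij})$ are $\bar q$-regular. Lemmas 2 and 4 give $P(\mathcal G^c)\le e^{-q}n^{-D}$. The next two steps show that $V\le C$ on $\mathcal G$.

**Step 3: Changing one entry.** Fix $X\in\mathcal G$. Let $u(z),h(z),r(z)$ solve (11) at the projection of $z$ onto the ball of radius $2C_1\Lambda$, and let $f(z)=F(u(z),r(z))$. These maps are $C$-Lipschitz, and $\|h(z)-h\|+\|r(z)-r\|\le C\Lambda$, with $C$ independent of $\Lambda_0$.

Put $d_{ij}=|\xi_{ij}|+|\xi'_{ij}|$ and take $|t|\le d_{ij}/\sqrt n$. With $e_i,e_j$ the coordinate vectors, define
$$v(z)=\big(h_j(z)e_i,\,-r_i(z)e_j\big).$$
For $z$ in the ball, substitution in (11) shows that the data $(X,z)$ and $(X+te_ie_j^\top,\,z+tv(z))$ have the same solution.

We have $|t|\sup\|v\|\le CA(\sqrt{\bar q}+\Lambda)/\sqrt n$, which is as small as we wish when $q/n$ is small and $n$ is large. Also $t=o(1)$ and $\nabla v$ has rank at most two. So $z\mapsto z+tv(z)$ is bi-Lipschitz, with Jacobian determinant at most $2$. If $\Theta_t$ is its inverse, then
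$$\bar F(X+te_ie_j^\top)=\mathbb E_zf(\Theta_t(z))+O(n^{-10}).$$
The path $t\mapsto\Theta_t(z)$ moves only the coordinates $a_i$ and $b_j$. From $\Theta_t+tv(\Theta_t)=z$, its velocity is within $1$ of $-v(\Theta_t)$. So, for almost every $(t,z)$,
$$\Big|\frac{d}{dt}f(\Theta_t(z))\Big|\le\Big[|\partial_{a_i}f|\,(1+|h_j(\cdot)|)+|\partial_{b_j}f|\,(1+|r_i(\cdot)|)\Big](\Theta_t(z)).\tag{12}$$
We treat the first term. The second is handled identically, with rows and columns exchanged.

The law of $\Theta_t(z)$ has density, relative to that of $z$, at most
$$2e^{d_{ij}(C+|h_j|/\Lambda)}\chi(b_j).$$
Here $\chi$ is the likelihood ratio for a shift of $b_j$ by the constant $tr_i$, so $\mathbb E\chi=1$ and $\chi\le e^{d_{ij}|r_i|/\Lambda}$.

Let $\alpha_i$ and $k_j$ be the $L^2$ norms, over $z$, of $\partial_{a_i}f$ and $h_j(z)-h_j$. Let $\alpha_{ij}$ be the standard deviation of $\mathbb E[\,|\partial_{a_i}f|\mid b_j]$. The Lipschitz bounds and the independence of the $b_j$ give
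$$\sum_{i,j}\alpha_{ij}^2\le\sum_i\alpha_i^2\le C,\qquad\sum_jk_j^2\le C\Lambda^2.$$
By Cauchy–Schwarz,
$$\mathbb E_z\big[|\partial_{a_i}f|(1+|h_j(z)|)\chi\big]\le(1+|h_j|)\big(\alpha_i+\|\chi\|_\infty\alpha_{ij}\big)+\|\chi\|_\infty\alpha_ik_j.$$
Integrating in $t$, the first term of (12) contributes to $|\bar F(X)-\bar F(X^{ij})|$ at most
$$\frac{2d_{ij}}{\sqrt n}e^{d_{ij}(C+|h_j|/\Lambda)}(1+|h_j|)\alpha_i+\frac{2\Gamma}{\sqrt n}\big((1+|h_j|)\alpha_{ij}+\alpha_ik_j\big),\tag{13}$$
where $\Gamma=\exp\big(CA(1+\sqrt{\bar q}/\Lambda)\big)$. We used $\|h\|_\infty+\|r\|_\infty\le C\sqrt{\bar q}$.

**Step 4: Summation.** If $q\ge\log n$, then $\Gamma\le e^{CA}$ and $\bar q/n\le C\epsilon^2$. Otherwise $\Gamma\le e^{C\sqrt{\log n}}n^{C/\Lambda_0}$ and $\bar q\le C\log n$. In both cases, for large $\Lambda_0$,
$$\Gamma^2\bar q/n\le C.$$
Hence the squares of the second terms in (13) sum to at most $C$. For the first terms, it suffices to show that for every $i$,
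$$\frac1n\sum_j(1+|h_j|)^2\,\mathbb E'\big[d_{ij}^2e^{2d_{ij}(C+|h_j|/\Lambda)}\big]\le C.$$
Apply Lemma 2(b) to $h$ and to row $i$. Since $h$ is $\bar q$-regular, the two exceptional sets contribute at most $C\Gamma^2\bar q/n$. For any other $j$, the inequality $2d_{ij}|h_j|/\Lambda\le(d_{ij}^2+h_j^2)/\Lambda_0$ bounds the summand by $C(e^{6\xi_{ij}^2/\Lambda_0}+e^{4h_j^2/\Lambda_0})$. These have bounded average when $\Lambda_0$ is large. Thus $V\le C$ on $\mathcal G$.

**Step 5: The entropy method.** Let $Y=\min\{(\bar F-\operatorname{med}\bar F)_+,\sqrt q\}$. The Efron–Stein inequality gives $\mathbb EY\le C$. For $0<t\le\sqrt q$, the modified logarithmic Sobolev inequality for product measures [Boucheron et al., 2013, Thm. 6.15] gives
$$\operatorname{Ent}(e^{tY})\le t^2\,\mathbb E[Ve^{tY}]\le t^2\big(C\,\mathbb Ee^{tY}+n^De^qP(\mathcal G^c)\big)\le Ct^2\,\mathbb Ee^{tY}.$$
Herbst's argument yields $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{Ct^2}$ in this range. Taking $t=c\sqrt q$ gives $P(Y\ge\sqrt q)\le Ce^{-cq}$. The same holds for $-\bar F$, and Step 2 transfers the bound to $F(u,r)$. □

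### 4.3 Proof of Theorem 3

We now work with (11) for $b=0$, with $\Lambda$ a large constant. By (9), this moves $(u,r)$ by $O(1)$ in each fixed $L^m$ norm, so it suffices to treat the perturbed solution. We keep the names $u,h,s,r$, and call the active set $S$. Pointwise bounds hold outside negligible events. We write $Y_j\approx Y_j'$ when $p^{-1}\sum_j\mathbb E|Y_j-Y_j'|\le Cn^{-1/2}$.

For a set $U$ of columns, let $R_U=I-X_UH_{UU}^{-1}X_U^\top=(I+X_UX_U^\top/\mu)^{-1}$. Put
$$\hat\zeta=\operatorname{tr}R_S/n,\qquad \hat\gamma=\hat\zeta+\mu,\qquad\hat\rho=\|r\|/\sqrt n.$$
Fix $h_j=t$ and optimize the other coordinates. Let $r^j(t)$ be the residual, let $S^j(t)\subset[p]\setminus\{j\}$ be the active set, and let $g_j(t)=x_j^\top r^j(t)$. We omit the argument when $t=0$. Define $\zeta_j,\gamma_j,\rho_j$ from $S^j,r^j$ as above; these do not depend on $x_j$. Let $\mathbb E_j$ and $P_j$ integrate over $x_j$ alone. The remaining optimality condition is
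$$s_j+\mu h_j=g_j(h_j).\tag{14}$$

The proof of (10) gives
$$\|h-h^{(\{j\})}\|+\|r-r^j\|\le C(1+|g_j|)\le C\log n.\tag{15}$$
Together with (S), Lemma 3, and Lemma 4 at $t=\log^2n$, this shows that
$$\hat\gamma,\gamma_j,\hat\rho,\rho_j\in[c,C],\qquad \frac1n\sum_i(r_i^j)^4\le C.\tag{16}$$
The same bounds on the residual hold when two coordinates are fixed at zero.

**Lemma 5.** *For each fixed $t$,*
$$\mathbb E\sup_x\big|P_j(g_j(t)\le x)-P_Z(\mathbb E_jg_j(t)+\rho_jZ\le x)\big|\le Ce^{t^2/\Lambda}n^{-1/2}.$$

*Proof.* Given the other columns, $r^j(t)=\mathcal R(a-tx_j)$ for a map $\mathcal R$. It is $1$-Lipschitz, because monotonicity of the subdifferential gives $(\Delta a-\Delta r)^\top\Delta r\ge0$.

Write $x=x_j$, with entries $x_i=\xi_i/\sqrt n$, and let $x^i$ be $x$ with entry $i$ set to zero. Let $Q=g_j(t)-g_j=x^\top(\mathcal R(a-tx)-\mathcal R(a))$, and let $Q_i$ be the same expression at $x^i$. Then
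$$Q-Q_i=x_i\big(\mathcal R_i(a-tx)-\mathcal R_i(a)\big)+(x^i)^\top\big(\mathcal R(a-tx)-\mathcal R(a-tx^i)\big).$$
In the first bracket, replacing $x$ by $x^i$ costs at most $|tx_i|$ and makes it independent of $x_i$. Integrate $x_i^2$ and undo the replacement. The second moments of the first terms then sum to at most $Ct^2/n$.

For the second term, put $D_i=\mathbb E_a[(x^i)^\top\partial_i\mathcal R(a-tx^i)]^2$, which is independent of $x_i$. Integrating along coordinate $i$ and shifting the Laplace density bounds the term's second moment over $a$ by $t^2x_i^2e^{|t\xi_i|/\Lambda}D_i$. On the event $|\xi_i|\le2$, which has probability at least $3/4$, the reverse shift gives
$$D_i\le2e^{2|t|/\Lambda}\big(\mathbb E_a[x^\top\partial_i\mathcal R(a-tx)]^2+x_i^2\big).$$
As $\|\nabla\mathcal R\|\le1$, we get $\sum_i\mathbb ED_i\le Ce^{2|t|/\Lambda}$. Altogether,
$$\sum_i\mathbb E(Q-Q_i)^2\le Ce^{2t^2/\Lambda}/n.\tag{17}$$

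We now use [Chen and Shao, 2007, Thm. 2.1]. Let $W=\sum W_i$ have unit variance, where $W_i$ is a centered function of the $i$th of some independent variables. Let $\Delta$ be a function of all of them, and $\Delta_i$ a function of all but the $i$th. Then the Kolmogorov distance between $W+\Delta$ and $Z$ is at most
$$6.1\sum_i\mathbb E|W_i|^3+\mathbb E|W\Delta|+\sum_i\mathbb E|W_i(\Delta-\Delta_i)|.$$
Apply this under $P_j$, with $W=g_j/\rho_j$, $\Delta=(Q-\mathbb E_jQ)/\rho_j$ and $\Delta_i=(Q_i-\mathbb E_jQ)/\rho_j$. The first term is $O(n^{-1/2})$ by (16). By Cauchy–Schwarz and Efron–Stein, the others are at most $C(\sum_i\mathbb E_j(Q-Q_i)^2)^{1/2}$. Now use (17). □

The function $g_j(\cdot)$ is nonincreasing and $\|x_j\|^2$-Lipschitz. With $G_j=g_j(-\beta_j)+\mu\beta_j$, equation (14) therefore gives
$$j\in S\iff|G_j|>\lambda,\qquad\big||G_j|-\lambda\big|\le C\big||u_j|-\lambda\big|.\tag{18}$$
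By Lemma 5, $P(||u_j|-\lambda|\le\nu)\le C(\nu+e^{\beta_j^2/\Lambda}n^{-1/2})$ for all $\nu\ge0$. The same argument applies to the problem with $h_j$ fixed at zero. Let $u^j$ be its solution and $m_k=||u_k^j|-\lambda|$. Since $\beta$ is regular and $\Lambda$ is large,
$$\mathbb E\,\#\{k\ne j:m_k\le\nu\}\le Cn(\nu+n^{-1/2}).\tag{19}$$
So few coordinates lie near a kink, and we can linearize. Let $t_j=C(1+|\beta_j|+|g_j|+|x_j^\top w|)$, with $C$ large enough that $\max(1,|\beta_j|,|h_j|)\le t_j$.

**Lemma 6.** *There are $\varepsilon_j\ge0$ with $t_j^2\varepsilon_j\approx0$ such that $|\hat\zeta-\zeta_j|\le\varepsilon_j$ and, for all $|t|\le t_j$,*
$$|x_j^\top R_{S^j(t)}x_j-\zeta_j|\le\varepsilon_j,\qquad|g_j(t)-g_j+\zeta_jt|\le|t|\varepsilon_j.$$

*Proof.* In this proof $X$ and $H$ omit index $j$, and $u(t)$ is the solution with $h_j=t$. Let $D$ be the coordinate projection onto $S^j$, and set
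$$J=I+(H-I)D,\qquad \dot u=-J^{-1}X^\top x_j.$$
The matrix $J$ is block triangular with diagonal blocks $H_{S^jS^j}$ and $I$, so $\|J^{-1}\|\le C$. Define
$$v_k=|\dot u_k|+n^{-1/2},\qquad \mathcal D=\sum_kv_k^2\,\mathbb I\{m_k\le2t_jv_k\}.$$

The point $\tilde u=u(0)+t\dot u$ satisfies the equations for $u(t)$ up to the error $(H-I)e$, where $e=\eta(\tilde u;\lambda)-\eta(u(0);\lambda)-tD\dot u$. We have $|e_k|\le|t\dot u_k|\,\mathbb I\{m_k\le|t\dot u_k|\}$. After restoring coordinate $j$, both $\tilde u$ and $u(t)$ have $\|\Phi\|\le C\log n$. So (S) and the proof of (9) give
$$\|u(t)-\tilde u\|^2\le Ct_j^2\mathcal D.$$
Let $T$ be the symmetric difference of $S^j(t)$ and $S^j$. If $k\in T$ and $m_k>2t_jv_k$, then $|u_k(t)-\tilde u_k|\ge t_jv_k$. Therefore
$$\frac{|T|}n+\sum_{k\in T}\dot u_k^2\le\sum_{k\in T}v_k^2\le C\mathcal D.\tag{20}$$

Define $D',J',\dot u'$ in the same way from $S^j(t)$. The matrix $DJ^{-1}$ is $H_{S^jS^j}^{-1}$ padded with zeros, so it is symmetric. Also $J^\top D'-DJ'=D'-D$. These facts give
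$$x_j^\top(R_{S^j}-R_{S^j(t)})x_j=\dot u^\top(D'-D)\dot u',\qquad \dot u'-\dot u=-(J')^{-1}(H-I)(D'-D)\dot u.$$
By (20), the quadratic form on the left is $O(\mathcal D)$.

Set $\varepsilon_j=C(\mathcal D+1/n)+|x_j^\top R_{S^j}x_j-\zeta_j|$. Adding or removing a column changes $\operatorname{tr}R_U$ by at most one, and $S\setminus\{j\}=S^j(h_j)$. Thus $|\hat\zeta-\zeta_j|\le\varepsilon_j$. The bound on $g_j(t)$ follows by integrating $g_j'(t)=-x_j^\top R_{S^j(t)}x_j$, which holds at all but finitely many $t$.

It remains to show $t_j^2\varepsilon_j\approx0$. Under $P_j$, the form $x_j^\top R_{S^j}x_j$ has mean $\zeta_j$ and variance $O(1/n)$. The variables $\sqrt nv_k$ and $t_j/(1+|\beta_j|)$ are sub-Gaussian. The indicator in $\mathcal D$ is at most $(3t_j\sqrt nv_k)^2/(1+\sqrt nm_k)^2$. Hence
$$\mathbb E_j[t_j^2\mathcal D]\le\frac{C(1+|\beta_j|)^4}{n}\sum_k(1+\sqrt nm_k)^{-2}.$$
By (19), the last sum has expectation at most $C\sqrt n$. Averaging over $j$ finishes the proof. □

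**The law of a coordinate.** By (14) and Lemma 6,
$$s_j+\gamma_jh_j=g_j+O(t_j\varepsilon_j).\tag{21}$$
So $(h_j,s_j)$ is within $Ct_j\varepsilon_j$ of the pair (4) computed with $B=\beta_j$, $\gamma=\gamma_j$, and $g_j$ in place of $\rho Z$. The nonuniform Berry–Esseen bound [Chen et al., 2011] and (16) give
$$|P_j(g_j\le\rho_jx)-P(Z\le x)|\le Cn^{-1/2}(1+|x|)^{-3}.$$
This can be integrated against the derivative of a pseudo-Lipschitz function.

Let $\Psi(\gamma,\rho)=\mathbb E\psi(\mathsf h,\mathsf s,B)$ under the empirical law of $\beta$. Lemma 6 and (15) let us replace $(\gamma_j,\rho_j)$ by $(\hat\gamma,\hat\rho)$, so
$$\frac1p\sum_j\mathbb E_j\psi(h_j,s_j,\beta_j)\approx\Psi(\hat\gamma,\hat\rho).\tag{22}$$

**The parameters concentrate.** Theorem 2 gives $\hat\rho\approx\rho$ and $\|h\|_1/p\approx\mathbb E\|h\|_1/p$. The operators $\Pi_j=I-\mathbb E_j$ are commuting orthogonal projections. Hence, by (15),
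$$\mathbb E\Big(\sum_j\Pi_j|h_j|\Big)^2=\sum_{j,k}\mathbb E\big[\Pi_j\Pi_k|h_j|\cdot\Pi_j\Pi_k|h_k|\big]\le\sum_{j,k}\mathbb E(\Pi_k|h_j|)^2\le\sum_k\mathbb E\|h-h^{(\{k\})}\|^2\le Cp.$$
So (22) with $\psi=|h|$ shows that $\Psi(\hat\gamma,\rho)\approx\mathbb E\|h\|_1/p$. For this $\psi$,
$$\partial_\gamma\Psi=-\gamma^{-1}\mathbb E\big[|\mathsf h|\,\mathbb I\{B+\mathsf h\ne0\}\big]\le-c$$
on $[c,C]^2$. To see the bound, restrict to the event that $\rho|Z|>2\lambda$ and $BZ\ge0$. Thus two independent copies of $\hat\gamma$ are within $Cn^{-1/2}$ in $L^1$. Taking $\zeta=\mathbb E\hat\zeta$ gives $\hat\gamma\approx\gamma$, and the expectation of (22) is (7).

**The first equation in (8).** By the Schur complement formula,
$$n(1-\hat\zeta)=\sum_{j\in S}\big(1-\mu(H_{SS}^{-1})_{jj}\big)=\sum_{j\in S}\frac{x_j^\top R_{S\setminus\{j\}}x_j}{\mu+x_j^\top R_{S\setminus\{j\}}x_j}.$$
The ratios are $\approx\zeta/\gamma$ by Lemma 6. That lemma also gives $\mathbb E_jG_j\approx\gamma_j\beta_j$. Lemma 5 and (18) then yield $\mathbb E|S|/p\approx\pi$. Hence $1-\zeta\approx\pi\zeta/(\delta\gamma)$.

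**The second equation in (8).** Let $f_j(g)=\eta(\beta_j+g/\gamma_j;\lambda/\gamma_j)-\beta_j$. By (21), $(x_j^\top w)h_j\approx(x_j^\top w)f_j(g_j)$.

The zero-bias identity [Chen et al., 2011] states that $\mathbb E[X_{ij}f(X_{ij})]=n^{-1}\mathbb Ef'(X^*_{ij})$ for Lipschitz $f$, where $\mathbb E|X_{ij}^*|=n\,\mathbb E|X_{ij}|^3/2\le Cn^{-1/2}$. The function $\gamma_jf_j'$ is the indicator of the complement of an interval. Applying Berry–Esseen to $g_j$ without its $i$th term therefore gives
$$\mathbb E_j[X_{ij}f_j(g_j)]=\frac{r_i^j}{n}\Big(\mathbb E_Zf_j'(\rho_jZ)+O\big((1+|r_i^j|)n^{-1/2}\big)\Big).$$
Multiply by $w_i$ and sum over $i$ and $j$, using (15) and (16). Put $m=\mathbb E[w^\top r]/n$. The identity $w^\top r=w^\top(w+a)-\sum_j(x_j^\top w)h_j$ becomes $m\approx\sigma_w^2-m\pi/(\delta\gamma)$. By the first equation in (8), $m\approx\zeta\sigma_w^2$.

Finally, $\|r\|^2=(w+a)^\top r-h^\top(s+\mu h)$. We have $\mathsf s+\mu\mathsf h=\rho Z-\zeta\mathsf h$ and $\mathbb E[Z\mathsf h]=\rho\pi/\gamma$. So (7) gives
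$$\rho^2\Big(1+\frac{\pi}{\delta\gamma}\Big)\approx\zeta\Big(\sigma_w^2+\frac{\mathbb E\mathsf h^2}{\delta}\Big).$$
Multiplying by $\zeta$ completes the proof. □

### 4.4 Verifying Condition (S)

Theorems 2 and 3 are now proved for any small constant $\mu=\mu_0$. We apply them with such a value, to be fixed below. By Lemma 3(b) and (7), for large $n$ we have $\rho\ge c$ and $\mathbb E\mathsf h^2\le C$, with constants independent of $\mu_0$. Since $\gamma|\mathsf h|\ge(\rho|Z|-\lambda)_+$, it follows that $\gamma\ge c_1$ for some $c_1\in(0,1)$ independent of $\mu_0$.

If $\mu_0\le c_1^2/8$, then $\zeta\ge c_1/2$, and (8) gives
$$\pi/\delta\le1-\zeta+\mu_0/\zeta+o(1)\le1-c_1/4+o(1).$$
When $B+\mathsf h=0$ we have $\mathsf s=\rho Z+\gamma B$, and this variable has a bounded density. So there is $\nu>0$, independent of $\mu_0$, with
$$\delta^{-1}P(|\mathsf s|\ge\lambda-2\nu)\le1-3\nu.$$

Let $s^0$ be the subgradient at $\mu_0$. Apply (7) and Theorem 2 to a Lipschitz function lying between $\mathbb I\{|s|\ge\lambda-\nu\}$ and $\mathbb I\{|s|\ge\lambda-2\nu\}$. With probability $1-Ce^{-cn}$,
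$$\#\{j:|s_j^0|\ge\lambda-\nu\}\le(1-2\nu)n.$$
Any point with $\|s'-s^0\|^2\le\nu^3n/2$ has at most $\nu n/2$ active coordinates outside this set. For two such points, $|U|\le(1-\nu)n$. Lemma 3(c) then gives $H_{UU}\succeq c_\nu^2I$ for every $\mu$, and (9) holds between them.

Now take $\mu=n^{-1/2}$. Fix $\mu_0$ so small that Lemma 3(b) gives $\|s-s^0\|^2\le\nu^3n/8$. For $\|f\|\le\sqrt n/L$, follow the continuous path $\Phi^{-1}(tf)$, $0\le t\le1$. While it stays in the region $\|s'-s^0\|^2\le\nu^3n/2$, inequality (9) keeps it within $C\sqrt n/L$ of its starting point. For large $L$ it therefore never reaches the boundary of the region. This proves (S), and with it Theorems 1–3. □

## 5 DISCUSSION

State evolution predicts every pseudo-Lipschitz loss of the LASSO with the same order of accuracy and tail decay as a mean of $p$ independent terms. Beyond their first two moments, the design entries need only be independent and sub-Gaussian. This removes the iteration-dependent terms from the theorem of [Rush, 2020] and gives the extension beyond Gaussian designs proposed there.

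The constants are not explicit, and we have not tracked them as $\lambda$ or $\sigma$ tends to zero. The smoothing argument changes one entry at a time, so it does not cover designs with dependent entries.

## References

[Auddy et al., 2024] Auddy, A., Zou, H., Rahnama Rad, K., and Maleki, A. (2024). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. *IEEE Trans. Inf. Theory*.

[Bayati and Montanari, 2012] Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58(4).

[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[Celentano et al., 2023] Celentano, M., Montanari, A., and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 51(5).

[Chen et al., 2011] Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

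[Chen and Shao, 2007] Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13(2).

[El Karoui, 2018] El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 170.

[Erdős et al., 2013] Erdős, L., Knowles, A., and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, 14.

[Han and Shen, 2023] Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Ann. Statist.*, 51(4).

[Li and Wei, 2024] Li, G. and Wei, Y. (2024). A non-asymptotic distributional theory of approximate message passing for sparse and robust regression. arXiv:2401.03923.

[Louart, 2026] Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

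[Miolane and Montanari, 2021] Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 49(4).

[Montanari and Nguyen, 2017] Montanari, A. and Nguyen, P.-M. (2017). Universality of the elastic net error. In *Proc. IEEE Int. Symp. Inf. Theory*.

[Panahi and Hassibi, 2017] Panahi, A. and Hassibi, B. (2017). A universal analysis of large-scale regularized least squares solutions. In *Adv. Neural Inf. Process. Syst.*

[Rudelson and Vershynin, 2009] Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62(12).

[Rush, 2020] Rush, C. (2020). An asymptotic rate for the LASSO loss. In *Proc. AISTATS*, PMLR 108.

[Tibshirani, 1996] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B*, 58(1).

[Vershynin, 2018] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

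[Zimmermann, 2013] Zimmermann, D. (2013). Logarithmic Sobolev inequalities for mollified compactly supported measures. *J. Funct. Anal.*, 265(6).
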